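\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sp}{Sparse}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\title{\bf Robust Distributed Control\\ Beyond Sparsity Invariance}
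\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed control problem can be made tractable by confining the disturbance feedback parameter to a convex set whose controllers all have the required sparsity. The generalized sparsity subspaces (GSS) of Furieri and Kamgarpour and the later sparsity invariance (SI) restrictions supply such sets. For linear systems over a finite horizon $N$, we define a larger family by means of invariant subspaces and prove two converse results. First, a convex set that is separable in time preserves sparsity if and only if it lies in a member of the family. Second, without separability, the largest dimension of any sparsity preserving convex set is attained in the family up to $O(N^{3/2})$, for a fixed system and any information structure. If each controller observes and remembers a fixed set of outputs, the family thus attains a fraction $1-O(N^{-1/2})$ of the largest dimension. The worst-case fraction for the best GSS or SI restriction is exactly one half. We also construct restrictions that are maximal under inclusion among all convex ones, and find the largest dimension exactly for a vehicle platoon.
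\end{abstract}

\section{Introduction}

In a power network or a vehicle formation, each actuator has access to only some of the measurements. This limitation changes the nature of optimal control: even a linear quadratic Gaussian problem may then have a nonlinear optimal policy \cite{Wit}. Among linear policies, quadratic invariance (QI) of the information structure is sufficient \cite{RL} and necessary \cite{LL} for the admissible Youla parameters to form a convex set.

When QI fails, one can optimize over a convex subset of the admissible parameters and obtain an upper bound on the minimum cost. Rotkowitz and Martins \cite{RM} use QI subpatterns for this purpose. Furieri and Kamgarpour \cite{FK} prescribe a pattern $T$ for the parameter $Q$ and a pattern $Y$ for its product $QG$ with the plant, and call the resulting set a generalized sparsity subspace (GSS). Their main theorem states that the controller has the pattern $S$ whenever $T\le S$ and $YT\le T$. They note that the condition is not necessary and ask for other sparsity preserving subspaces.

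The closest later work is the sparsity invariance (SI) framework of Furieri, Zheng, Papachristodoulou and Kamgarpour \cite{SI}, used over finite horizons in \cite{MMFF}. It characterizes the pairs of patterns for which every quotient of matrices with those patterns is sparse, and allows an arbitrary invertible multiplier. Lee \cite{Lee} characterizes when the substitution of a gain by its product with a Lyapunov or slack matrix has a convex image. These converses concern a prescribed form of factorization. They do not compare a restriction with the other convex sets of admissible parameters for the given plant.

We make this comparison in the finite-horizon setting of \cite{FK}, using a family of affine sets that we call invariant subspace restrictions (ISRs). Our contributions are the following.
\begin{enumerate}
\item For convex sets that are separable in time, lying in an ISR is necessary and sufficient for preserving sparsity (Theorem~\ref{th:main}(a,b)). This covers all GSS and SI restrictions.
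\item For a plant with $m$ inputs, $p$ outputs and state matrix $A$, no sparsity preserving convex set, separable or not, exceeds the largest ISR in dimension by more than $p\sqrt{m\rank A}\,(N+1)^{3/2}$ (Theorem~\ref{th:main}(c)).
\item For a fixed plant and a constant information structure with full memory, ISRs therefore have asymptotically optimal dimension, while GSS and SI restrictions lose half of it in the worst case (Theorem~\ref{th:half}). There is also a robust control problem that is feasible over an ISR and infeasible over every sparsity preserving GSS (Proposition~\ref{pr:infeasible}).
\item Through every admissible parameter there is an ISR that is maximal under inclusion among all convex restrictions and is computable by linear algebra (Proposition~\ref{pr:max}).
\end{enumerate}

Several of our tools are borrowed. Invariant subspaces are the classical certificates of decoupling in geometric control \cite{Won}, and the sufficiency of ISRs is the QI argument of \cite{RL} applied after a loop shift. The separable case is analogous to Lov\'asz's theorem on matrix spaces spanned by rank-one matrices \cite{Lov}, and its test follows the idea of noncommutative identity testing \cite{RS}. Degenerating a matrix space to one fixed by a group of scalings is a standard device, related to the proof of Gerstenhaber's theorem in \cite{DKK}. Here the degeneration also changes the plant, and the additional step is to return to the true plant at a small loss of dimension. All the needed arguments are given below.

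Section~\ref{se:setup} states the problem and Section~\ref{se:main} proves the main theorem. Section~\ref{se:SI} compares ISRs with \cite{FK,SI}. Section~\ref{se:platoon} treats the platoon of \cite{FK}.

\emph{Notation:} For a binary matrix $T$, $\Sp(T)$ is the space of real matrices that vanish wherever $T$ does, and $|T|$ is the number of ones in $T$. Products of binary matrices are Boolean and inequalities are entrywise. We write $X(i,j)$ for a scalar entry, $X_{k,t}$ for a time block, $e_j$ for a coordinate vector and $\one$ for the all-ones vector. The dimension of a convex set is that of its affine hull. A matrix subspace is \emph{row-wise} if it is closed under all maps $X\mapsto e_ie_i^\top X$, and \emph{column-wise} if it is closed under all maps $X\mapsto Xe_je_j^\top$.

\section{Problem Formulation}\label{se:setup}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+Hw_k,\qquad k=0,\dots,N-1,
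\end{equation}
with $u_k\in\R^m$, $y_k\in\R^p$, disturbances $w_k\in\mathcal W$ and known $x_0$. Stacking the signals gives $\mathbf y=G\mathbf u+P\mathbf w+\mathbf y^0$, where $\mathbf y^0$ is the free response. The matrix $G\in\R^{pN\times mN}$ is strictly causal: $G_{k,t}=CA^{k-t-1}B$ for $k>t$, and $G_{k,t}=0$ otherwise.

Let $\cL\subseteq\R^{mN\times pN}$ be the space of causal, that is, block lower triangular, matrices. An information structure is a causal binary matrix $S$. We put $\cS=\Sp(S)$ and call the positions with $S(i,j)=0$ \emph{forbidden}.

\medskip\noindent
\textbf{Problem 1.} Minimize a convex function of the disturbance-free trajectory over the policies $\mathbf u=L\mathbf y+\mathbf g$ with $L\in\cS$, subject to polyhedral state and input constraints for all disturbances.
\medskip

Each such policy can be written as $\mathbf u=QP\mathbf w+\mathbf v$ with $Q\in\cL$, where
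\begin{equation}\label{eq:phi}
L=\phi_G(Q):=Q(I+GQ)^{-1}=(I+QG)^{-1}Q=\sum_{r=0}^{N-1}(-QG)^rQ .
\end{equation}
The map $\phi_G$ is a bijection of $\cL$ with inverse $\phi_{-G}$. The cost and the robust constraints are convex in $(Q,\mathbf v)$ \cite{GKM,FK}, so the only nonconvex requirement is $\phi_G(Q)\in\cS$.

\begin{definition}
A parameter $Q\in\cL$ is \emph{admissible} if $\phi_G(Q)\in\cS$. A set $\cC\subseteq\cL$ is \emph{sparsity preserving} if all its elements are admissible. A nonempty convex sparsity preserving set is a \emph{convex restriction}. The largest dimension of a convex restriction is denoted by $d^\star$.
\end{definition}

\noindent
\textbf{Problem 2.} Given a convex restriction $\cC$, minimize the cost over $(Q,\mathbf v)$ subject to the robust constraints and $Q\in\cC$.
\medskip

Problem~2 is convex and bounds the value of Problem~1 from above. We compare restrictions in two ways. Inclusion orders the resulting bounds for all costs and constraints. Dimension counts the feedback parameters left free by a restriction; by itself it does not order the bounds.

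\section{Solution Approach}\label{se:main}

Column $j$ of each term in \eqref{eq:phi} is obtained from $Qe_j$ by applying $-QG$ repeatedly. It must lie in
\[
E_j=\spn\{e_i: S(i,j)=1\}\subseteq\R^{mN}.
\]
We ensure this by keeping it in a subspace of $E_j$ that is invariant under $QG$. We also allow a preliminary feedback loop. For $Q_0\in\cL$, put
\begin{equation}\label{eq:shift}
L_0=\phi_G(Q_0),\quad M=I+Q_0G,\quad \tM=I+GQ_0,\quad G_0=GM=G(I-L_0G)^{-1}.
\end{equation}
Thus $G_0$ is the strictly causal plant obtained by closing the loop with $L_0$.

\begin{definition}
Let $Q_0$ be admissible and let $U=(U_1,\dots,U_{pN})$ be subspaces with $U_j\subseteq E_j$. The \emph{invariant subspace restriction} (ISR) with base $Q_0$ is the affine set
\[
\cA(Q_0,U)=Q_0+M\,\cI_{G_0}(U)\,\tM,\qquad
\cI_{G_0}(U)=\{X:\ Xe_j\in U_j,\ XG_0U_j\subseteq U_j\ \text{for all } j\}.
\]
\end{definition}

An ISR is described by polynomially many linear equations in $Q$.

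\begin{definition}
For $0\le k\le N-1$, let $\cH_k\subseteq\cL$ consist of the matrices supported on inputs at times $\ge k$ and outputs at times $\le k$. A convex set $\cC\subseteq\cL$ is \emph{separable} (in time) if its direction space $\cV=\spn(\cC-\cC)$ satisfies $\cV=\sum_k(\cV\cap\cH_k)$.
\end{definition}

Row-wise and column-wise subspaces of $\cL$ are separable. So is any convex set defined by separate constraints on the block rows of $Q$, that is, on the control laws at different times. Our main result is the following.

\begin{theorem}\label{th:main}
For every system \eqref{eq:sys} and every information structure $S$, the following hold.
\begin{enumerate}
\item[(a)] Every ISR is a convex restriction.
\item[(b)] Let $\cC\subseteq\cL$ be convex and separable, and let $Q_0\in\cC$. Then $\cC$ is sparsity preserving if and only if it lies in an ISR with base $Q_0$. Given $Q_0$ and a basis of the direction space, this can be decided in polynomially many arithmetic operations.
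\item[(c)] For every convex restriction $\cC$, separable or not, there is an ISR $\cA$ with
\[
\dim\cA\ \ge\ \dim\cC-p\sqrt{m\rank A}\,(N+1)^{3/2}.
\]
If $0\in\cC$, then $\cA$ can be chosen with base $0$.
\end{enumerate}
\end{theorem}

The proof uses four lemmas. We say that a subspace $\cD\subseteq\cL$ has \emph{sparse powers} for a strictly causal $G_0$ if $(XG_0)^rX\in\cS$ for all $r\ge0$ and $X\in\cD$. It has \emph{sparse products} for $G_0$ if $X_rG_0X_{r-1}\cdots G_0X_0\in\cS$ for all $r\ge0$ and $X_0,\dots,X_r\in\cD$. Either property implies $\cD\subseteq\cS$.

\begin{lemma}\label{le:shift}
Let $\cC\subseteq\cL$ be convex with direction space $\cV$, let $Q_0\in\cC$ be admissible, and put $\cD=M^{-1}\cV\tM^{-1}$. Then $\cC$ is sparsity preserving if and only if $\cD$ has sparse powers for $G_0$. Moreover, $\cC$ is separable if and only if $\cD$ is.
\end{lemma}
\begin{proof}
For $Q=Q_0+MX\tM$ we have $I+GQ=(I+G_0X)\tM$. Hence
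\[
\phi_G(Q)-L_0=M^{-1}\big[MQ-Q_0(I+GQ)\big](I+GQ)^{-1}=M^{-1}(Q-Q_0)(I+GQ)^{-1}=\phi_{G_0}(X).
\]
So $\cC$ is sparsity preserving exactly when the forbidden entries of $\phi_{G_0}$ vanish on $M^{-1}(\cC-Q_0)\tM^{-1}$. These entries are polynomials, and this convex set has nonempty interior in $\cD$. They vanish on it exactly when all their homogeneous parts vanish on $\cD$. By \eqref{eq:phi}, this is the first claim. The second follows from $M\cH_k\tM=\cH_k$, which holds because $M$, $\tM$ and their inverses are block lower triangular.
\end{proof}

\begin{lemma}\label{le:krylov}
A subspace $\cD\subseteq\cL$ has sparse products for $G_0$ if and only if $\cD\subseteq\cI_{G_0}(U)$ for some subspaces $U_j\subseteq E_j$. Each $\cI_{G_0}(U)$ is closed under $(X,X')\mapsto XG_0X'$.
\end{lemma}
\begin{proof}
Let $X,X'\in\cI_{G_0}(U)$. Then $X'$ maps $e_j$ and $G_0U_j$ into $U_j$, and $XG_0$ preserves $U_j$. This proves closure. Since $\cI_{G_0}(U)\subseteq\cS$, it also proves the ``if'' part. Conversely, let $U_j^\star$ be the span of the $j$th columns of all products $X_rG_0\cdots G_0X_0$ with factors in $\cD$. It is the smallest subspace that contains $\cD e_j$ and is invariant under $XG_0$ for all $X\in\cD$. Having sparse products means that $U_j^\star\subseteq E_j$ for all $j$, and then $\cD\subseteq\cI_{G_0}(U^\star)$.
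\end{proof}

\begin{lemma}\label{le:polar}
A separable subspace $\cD$ with sparse powers for $G_0$ has sparse products for $G_0$.
\end{lemma}
\begin{proof}
By multilinearity it suffices to treat $X_rG_0\cdots G_0X_0$ with $X_i\in\cD\cap\cH_{k_i}$. Strict causality gives $\cH_kG_0\cH_{k'}=0$ for $k\le k'$, so we may assume $k_r>\dots>k_0$. Put $X=\sum_i\lambda_iX_i$. The coefficient of $\lambda_0\cdots\lambda_r$ in $(XG_0)^rX$ lies in $\cS$. It is the sum of the products of $X_0,\dots,X_r$ in all orders, and all of these vanish except possibly $X_rG_0\cdots G_0X_0$.
\end{proof}

For the last lemma, fix an integer $b\ge1$ and put $q=\lfloor N/b\rfloor$. Divide the signals into \emph{windows} $0,\dots,q$ by assigning
\[
y_k \text{ to window } \lfloor k/b\rfloor,\qquad u_k \text{ to window } \lfloor (k+1)/b\rfloor .
\]
Causal controllers and strictly causal plants are both block lower triangular with respect to windows. We write $\overline Z$ for the window-diagonal part of such a matrix $Z$. This operation respects products. Let $\cB_0$ be the space of window-diagonal matrices in $\cL$. For $c>c'$, let $\cB_{c,c'}$ be the space of matrices supported on the inputs of window $c$ and the outputs of window $c'$. Then
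\begin{equation}\label{eq:windows}
\cL=\cB_0\oplus\bigoplus_{c>c'}\cB_{c,c'},\qquad \cB_{c,c'}\subseteq\cH_{cb-1}.
\end{equation}

\begin{lemma}\label{le:degen}
Let $\cD$ have sparse powers for a strictly causal $G_0$. There are subspaces $\cD_0\subseteq\cB_0$ and $\cD_{c,c'}\subseteq\cB_{c,c'}$ whose direct sum $\widehat\cD$ has dimension $\dim\cD$ and has sparse powers for $\overline{G_0}$. If $\cD$ is row-wise, so is $\widehat\cD$.
\end{lemma}
\begin{proof}
Give $\cB_0$ the weight $0$ and $\cB_{c,c'}$ the weight $2^c-2^{c'}$. These weights are distinct, by uniqueness of binary expansions. For an integer $\omega\ge0$, let $\pi_\omega$ be the projection onto the summand of weight $\omega$, or zero if there is none. Define
\[
F_\omega=\{Z\in\cD:\pi_{\omega'}Z=0\text{ for all }\omega'<\omega\},\qquad
\widehat\cD=\bigoplus_\omega\pi_\omega F_\omega .
\]
The kernel of $\pi_\omega$ on $F_\omega$ is $F_{\omega+1}$, so $\dim\widehat\cD=\dim\cD$. Row projections commute with each $\pi_\omega$, which gives the last claim.

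Take $X=\sum_\omega\pi_\omega Z_\omega$ with $Z_\omega\in F_\omega$. For $\lambda>0$, let $\Lambda_u$ and $\Lambda_y$ be the diagonal matrices that multiply the inputs and the outputs of window $c$ by $\lambda^{2^c}$. Put
\[
Z(\lambda)=\sum_\omega\lambda^{-\omega}Z_\omega\in\cD,\qquad
X(\lambda)=\Lambda_uZ(\lambda)\Lambda_y^{-1},\qquad
G(\lambda)=\Lambda_yG_0\Lambda_u^{-1}.
\]
The scaling multiplies a component of weight $\omega$ by $\lambda^\omega$. Therefore $X(\lambda)\to X$ as $\lambda\to0$. Also $G(\lambda)\to\overline{G_0}$, by triangularity. Diagonal scaling preserves $\cS$, so
\[
\big(X(\lambda)G(\lambda)\big)^rX(\lambda)=\Lambda_u\big(Z(\lambda)G_0\big)^rZ(\lambda)\Lambda_y^{-1}\in\cS .
\]
Passing to the limit gives $(X\overline{G_0})^rX\in\cS$.
\end{proof}

We will also use the case $b=1$ on its own. There $\cB_0=\{0\}$, and the spaces $\cB_{c,c'}$ are the single time blocks. For $G_0=G+GQ_0G$ as in \eqref{eq:shift}, the matrix $\overline{G_0}=\overline G$ has $CB$ on its first block subdiagonal and zeros elsewhere, whatever $Q_0$ is.

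\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) By Lemma~\ref{le:krylov}, $\cI_{G_0}(U)$ has sparse powers for $G_0$. Apply Lemma~\ref{le:shift}.

(b) Sufficiency is (a). If $\cC$ is sparsity preserving, Lemmas~\ref{le:shift} and~\ref{le:polar} show that $\cD$ has sparse products for $G_0$. Lemma~\ref{le:krylov} then gives $\cC\subseteq\cA(Q_0,U^\star)$. The test is to check that $Q_0$ is admissible and that $U_j^\star\subseteq E_j$ for all $j$. A basis of $U_j^\star$ is obtained from $\cD e_j$ in at most $N$ rounds. Each round adds the images under $XG_0$, with $X$ in a basis of $\cD$, and discards dependent vectors.

(c) Choose $Q_0\in\cC$, with $Q_0=0$ if $0\in\cC$, and put $\nu=\rank A$. Lemmas~\ref{le:shift} and~\ref{le:degen} give a space $\widehat\cD$ of dimension $\dim\cC$ with sparse powers for $\overline{G_0}$. We now transfer most of it to the true plant.

\emph{Step 1: a new base.} The controller $L_1=\overline{L_0}$ lies in $\cS$, since it is obtained from $L_0$ by deleting entries. Thus $Q_1=\phi_{-G}(L_1)$ is admissible, and $Q_1=0$ if $Q_0=0$. The plant $G_1=G(I-L_1G)^{-1}$ associated with $Q_1$ satisfies
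\[
\overline{G_1}=\overline G\,(I-\overline{L_0}\,\overline G)^{-1}=\overline{G_0}.
\]

\emph{Step 2: decoupling the windows.} Let $1\le c\le q-1$ and $\theta=(c+1)b-1$. For a vector $\mathbf d$ supported on the inputs of window $c$, run \eqref{eq:sys} with $x_0=0$, $\mathbf w=0$ and $\mathbf u=L_1\mathbf y+\mathbf d$, so that $\mathbf y=G_1\mathbf d$. Define $\Psi_c\mathbf d=Ax_\theta$. This linear map has rank at most $\nu$.

Suppose that $\Psi_c\mathbf d=0$. For $k\ge\theta$ we have $d_k=0$, and $u_k$ depends only on $y_{\theta+1},\dots,y_k$ because $L_1$ is causal and window-diagonal. Hence $u_\theta=0$ and $x_{\theta+1}=0$. By induction all later states, inputs and outputs vanish. So $G_1\mathbf d$ is supported in window $c$, and
\begin{equation}\label{eq:agree}
G_1\mathbf d=\overline{G_1}\mathbf d=\overline{G_0}\mathbf d .
\end{equation}
For the last window \eqref{eq:agree} always holds, and we set $\Psi_q=0$. Define
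\[
\cD'=\bigoplus_{c>c'}\{X\in\cD_{c,c'}:\Psi_cX=0\}\subseteq\widehat\cD .
\]
By \eqref{eq:agree}, $X(G_1X)^r=X(\overline{G_0}X)^r\in\cS$ for $X\in\cD'$. By \eqref{eq:windows}, $\cD'$ is separable. Lemmas~\ref{le:polar} and~\ref{le:krylov} give $\cD'\subseteq\cI_{G_1}(U)$ for some $U$. Hence $\dim\cA(Q_1,U)\ge\dim\cD'$.

\emph{Step 3: the loss of dimension.} The input $u_k$ shares its window with $(k+1)\bmod b$ of the outputs $y_0,\dots,y_k$. Therefore
\[
\dim\cD_0\le mp\sum_{k=0}^N(k\bmod b)\le\frac{mp(N+1)(b-1)}2 .
\]
The condition $\Psi_cX=0$ imposes at most $\nu pb$ independent equations for each of the $\binom q2$ pairs with $0\le c'<c\le q-1$. Put $\beta=\sqrt{\nu(N+1)/m}$. Since $q\le(N+1)/b$,
\[
\dim\cC-\dim\cD'\le\frac{mp(N+1)}2\Big(b-1+\frac{\beta^2}b\Big).
\]
For $b=\lfloor\beta\rfloor+1$, the right side is at most $mp(N+1)\beta=p\sqrt{m\nu}\,(N+1)^{3/2}$.
\end{proof}

Separability cannot be dropped from (b). Take $N=m=p=2$ and $CB=I$, and among the causal positions forbid only entry $(1,1)$ of block $(1,0)$. Let
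\[
Q_{0,0}=\begin{bmatrix}s&0\\t&0\end{bmatrix},\qquad
Q_{1,1}=\begin{bmatrix}t&-s\\0&0\end{bmatrix},\qquad Q_{1,0}=0,\qquad s,t\in\R .
\]
The forbidden entry of $Q(s,t)GQ(s',t')$ is $ts'-st'$, and all its other entries vanish. This plane has sparse powers but not sparse products. It is therefore sparsity preserving and lies in no ISR with base $0$. Part (c) limits the dimension that such cancellations can gain.

For the subspace restrictions considered in \cite{FK}, the cancellations do not improve the best achievable cost either. The next corollary records this and gives an exact form of \cite[Theorem~1]{FK}. For binary $T,Y$ with $T$ causal, the GSS is the row-wise subspace
\[
\cR_G(T,Y)=\{Q\in\Sp(T):QG\in\Sp(Y)\}.
\]

\begin{corollary}\label{co:subspaces}
\begin{enumerate}
\item[(a)] The union of all sparsity preserving subspaces equals the union of the ISRs with base $0$. The two families thus give the same infimal value of Problem~2.
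\item[(b)] Let $\cR$ be a GSS, and let $\widehat T,\widehat Y$ be the smallest binary matrices with $\cR\subseteq\Sp(\widehat T)$ and $\cR G\subseteq\Sp(\widehat Y)$. Then $\cR$ is sparsity preserving if and only if $\widehat Y^r\widehat T\le S$ for $r=0,\dots,N-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) ISRs with base $0$ are sparsity preserving subspaces. Conversely, let $Q$ belong to a sparsity preserving subspace. The line $\R Q$ has sparse powers, which for a line is the same as having sparse products. Apply Lemma~\ref{le:krylov}.

(b) Since $\cR$ is row-wise, $\cR e_j=\spn\{e_i:\widehat T(i,j)=1\}$ and $\cR Ge_{i'}=\spn\{e_i:\widehat Y(i,i')=1\}$. So $U_j^\star$ is spanned by the $e_i$ with $(\widehat Y^r\widehat T)(i,j)=1$ for some $r<N$. Apply the test of Theorem~\ref{th:main}(b) with $Q_0=0$.
\end{proof}

\subsection{Maximal restrictions}

For $T=S$, the optimized choice of $Y$ in \cite[Proposition~1]{FK} is the matrix $Y^S_{\max}$ with $Y^S_{\max}(i,i')=0$ exactly when $S(i,j)=0$ and $S(i',j)=1$ for some $j$. It is the largest $Y$ with $YS\le S$. We now enlarge $\cR_G(S,Y^S_{\max})$ to a set that is maximal among all convex restrictions.

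Fix an admissible $Q_0$. For the rows $i=1,\dots,mN$, taken in order of time, define
\begin{equation}\label{eq:greedy}
\begin{aligned}
V_{ij}&=\spn\big(\{e_j\}\cup\{G_0e_{i'}:\ i'<i,\ T(i',j)=1\}\big),\\
W_i&=\{z\in\R^{1\times pN}:\ zV_{ij}=0\text{ whenever }S(i,j)=0\},\\
T(i,j)&=0\ \text{ if } W_iV_{ij}=0,\qquad T(i,j)=1\ \text{ otherwise.}
\end{aligned}
\end{equation}
This takes polynomially many arithmetic operations and gives $T\le S$.

\begin{proposition}\label{pr:max}
Let $U_j=\spn\{e_i:T(i,j)=1\}$, with $T$ from \eqref{eq:greedy}. No convex restriction strictly contains $\cA(Q_0,U)$. If $Q_0=0$, then $\cA(0,U)\supseteq\cR_G(S,Y^S_{\max})$.
\end{proposition}
\begin{proof}
Write $\cI=\cI_{G_0}(U)$. A matrix is in $\cI$ exactly when its row $i$ annihilates $e_j$ and $G_0U_j$ whenever $T(i,j)=0$. A causal row $i$ automatically annihilates $G_0e_{i'}$ for $i'\ge i$. Hence $\cI$ consists of the matrices whose row $i$ lies in $W_i$ for every $i$. The last claim follows from this and $T\le S$.

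Next, if $T(i,j)=1$, then some $z\in W_i$ has $ze_j\ne0$. We prove this by induction on $i$. By \eqref{eq:greedy}, either it holds directly, or there are $z\in W_i$ and $i'<i$ with $T(i',j)=1$ and $zG_0e_{i'}\neq0$. In the second case take $z'\in W_{i'}$ with $z'e_j\ne0$. The product $(e_iz)G_0(e_{i'}z')$ lies in $\cI$ by Lemma~\ref{le:krylov}, and its entry $(i,j)$ is nonzero.

Suppose that a strictly larger convex restriction exists. Lemma~\ref{le:shift} gives a subspace $\cD\supsetneq\cI$ with $\phi_{G_0}(\cD)\subseteq\cS$. Take $Z\in\cD\setminus\cI$, and let $i$ be the first index for which the row $z=e_i^\top Z$ is not in $W_i$. Subtracting an element of $\cI$, we may assume that the earlier rows of $Z$ vanish. Let $\cJ$ consist of the elements of $\cI$ supported on the rows before $i$. It is closed under products, so $\phi_{G_0}$ and its inverse map $\cJ$ into itself. Thus $\phi_{G_0}(\cJ)=\cJ$.

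For $X\in\cJ$, the vector $z(I+G_0X)^{-1}$ involves only outputs up to the time of row $i$, so it annihilates $G_0Z$. Row $i$ of $\phi_{G_0}(X+Z)\in\cS$ is therefore
\[
z(I+G_0X+G_0Z)^{-1}=z(I+G_0X)^{-1}=z-zG_0\phi_{G_0}(X).
\]
Hence $z$ annihilates $e_j$ and $G_0\cJ e_j$ whenever $S(i,j)=0$. By the second paragraph, these span $V_{ij}$. So $z\in W_i$, a contradiction.
\end{proof}

\section{Upper Bounds Beyond Sparsity Invariance}\label{se:SI}

We recall the restrictions of \cite{SI} in the present notation.

\begin{definition}
Let $\Gamma\in\R^{pN\times pN}$ be invertible, and let $T,R$ be binary matrices with $T\le S$, $I\le R=R^2$ and $TR=T$. If it is nonempty, the set
\[
\{Q\in\cL:\ Q\Gamma\in\Sp(T),\ (I+GQ)\Gamma\in\Sp(R)\}
\]
is an \emph{SI restriction}.
\end{definition}

The conditions in \cite[Theorem~1]{SI} read $R\ge I$, $T\le S$ and $TR^{pN-1}\le S$. Replacing $(T,R)$ by $(TR^{pN-1},R^{pN-1})$ gives the form above and can only enlarge the set.

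\begin{proposition}\label{pr:SI}
For an SI restriction and any of its points $Q_0$, the space $\cD$ of Lemma~\ref{le:shift} is column-wise and has sparse products for $G_0$. Every SI restriction and every sparsity preserving GSS lies in an ISR, which gives an upper bound at least as low.
\end{proposition}
\begin{proof}
The space $\Sp(R)$ is an algebra containing $I$, so it contains the inverses of its invertible elements. Right multiplication by such an element maps each of $\Sp(T)$ and $\Sp(R)$ onto itself. In particular $\phi_G(Q)=Q\Gamma((I+GQ)\Gamma)^{-1}\in\cS$ on the restriction. Multiplying by $(\tM\Gamma)^{-1}$, we may also replace $\Gamma$ by $\tM^{-1}$. For $Q=Q_0+MX\tM$, the constraints become $L_0+MX\in\Sp(T)$ and $I+G_0X\in\Sp(R)$. They hold at $X=0$, so
\[
\cD=\{X\in\cL:\ MX\in\Sp(T),\ G_0X\in\Sp(R)\}.
\]
This space is column-wise, and a GSS is row-wise. Both are separable, so Lemmas~\ref{le:shift} and~\ref{le:polar} and Theorem~\ref{th:main}(b) apply.
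\end{proof}

Let $d_{\rm ISR}$ be the largest dimension of an ISR. Let $d_{\rm SI}$ be the largest dimension of an SI restriction, over all $T,R,\Gamma$, or of a sparsity preserving GSS, over all $T,Y$. The latter class includes the QI subpatterns of \cite{RM}. We call $S$ \emph{constant} if all its causal blocks equal one nonzero matrix $S_0$. Each controller then observes a fixed set of outputs and remembers their whole history.

\begin{theorem}\label{th:half}
For every system and every constant information structure,
\[
\frac{d_{\rm ISR}}{d^\star}\ge1-\frac{4p\sqrt{m(N+1)\rank A}}{|S_0|\,N},
\qquad\qquad \frac{d_{\rm SI}}{d^\star}\ge\frac12 .
\]
The constant $1/2$ is best possible. For every $\varepsilon>0$ there are a system and a block diagonal $S_0$ such that, for all sufficiently large $N$,
\[
d_{\rm ISR}\ge(1-\varepsilon)\dim\cS,\qquad d_{\rm SI}\le\Big(\frac12+\varepsilon\Big)\dim\cS .
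\]
\end{theorem}
\begin{proof}
The space $\cS\cap\cH_k$ is a GSS, and it is sparsity preserving because $\cH_kG\cH_k=0$. Its dimension is $|S_0|(k+1)(N-k)$. For the best $k$ this is at least $|S_0|N(N+1)/4=\frac12\dim\cS$. Lemma~\ref{le:shift} gives $d^\star\le\dim\cS$, which proves the bound on $d_{\rm SI}$. The bound on $d_{\rm ISR}$ follows from $d^\star\ge|S_0|N(N+1)/4$ and Theorem~\ref{th:main}(c).

\emph{The example.} Take $\ell$ agents, each with $\kappa$ states, inputs and outputs, and let each observe only its own outputs. Let $A=0$ and $C=I$, and define the block of $B$ from agent $a'$ to agent $a$ by
\begin{equation}\label{eq:example}
B^{a,a'}=\one f_a^\top+f_{a'}\one^\top,\qquad f_a=(a,a^2,\dots,a^\kappa)^\top,\qquad 1\le a,a'\le\ell .
\end{equation}
Then $B=B^\top$ and $\dim\cS=\ell\kappa^2N(N+1)/2$. Let $\cK\subseteq\cS$ consist of the matrices whose $\kappa\times\kappa$ blocks all have zero row sums and zero column sums. By \eqref{eq:example}, $\cK G\cK=0$. By Lemma~\ref{le:krylov}, $\cK$ lies in an ISR with base $0$. Hence
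\begin{equation}\label{eq:lower}
d_{\rm ISR}\ge(1-1/\kappa)^2\dim\cS .
\end{equation}

\emph{Row-wise spaces.} Let $\cD$ be row-wise, with sparse powers for a strictly causal $G_0$ whose first subdiagonal blocks equal $B$. Apply Lemma~\ref{le:degen} with $b=1$, and then Lemma~\ref{le:polar}. The resulting space $\widehat\cD$ has sparse products for $G$. It is a direct sum of spaces $W_{i,t}$, where $W_{i,t}$ is supported on row $i$ and on the $\kappa$ outputs at time $t$ of the agent that owns this row.

Call a row \emph{active} if it is nonzero in some element of $\widehat\cD$. Call a time \emph{busy} if it has more than $\kappa(\kappa+1)$ active rows. We claim that $W_{i,k+1}=0$ for all $i$ if $k\le N-2$ is busy. By the pigeonhole principle, there is an index $s$ such that the $s$th input row is active at time $k$ for at least $\kappa+2$ agents. Let row $i$ belong to agent $a$, and let $X\in W_{i,k+1}$ have the entries $z\in\R^{1\times\kappa}$. For at least $\kappa+1$ agents $a'\ne a$, there is a nonzero $X'\in\widehat\cD$ supported on input $s$ of agent $a'$ at time $k$. Row $i$ of $XGX'$ is $zB^{a,a'}e_s$ times the nonzero row of $X'$. That row is supported on outputs of $a'$, which are forbidden for $a$. Therefore
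\[
0=zB^{a,a'}e_s=a^s\,z\one+\sum_{\mu=1}^\kappa z_\mu(a')^\mu .
\]
This polynomial in $a'$ has degree at most $\kappa$ and at least $\kappa+1$ roots. So $z=0$, as claimed.

The rows at times that are not busy contribute at most $\kappa^2(\kappa+1)N(N+1)/2$ to $\dim\widehat\cD$. If there are $\alpha$ busy times, the claim leaves at most $N+1-\alpha$ usable output times. The rows at busy times then contribute at most $\ell\kappa^2\alpha(N+1-\alpha)\le\ell\kappa^2(N+1)^2/4$. Hence
\begin{equation}\label{eq:upper}
\dim\cD\le\Big(\frac{\kappa+1}\ell+\frac{N+1}{2N}\Big)\dim\cS .
\end{equation}

\emph{Column-wise spaces.} Let $\Pi$ reverse the order of the time blocks. The map $Z\mapsto\Pi Z^\top\Pi$ reverses products, preserves $\cS$ and strict causality, and exchanges row-wise and column-wise spaces. It also preserves the first subdiagonal blocks of $G_0$, since $B=B^\top$. So \eqref{eq:upper} holds for column-wise spaces too.

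By Lemma~\ref{le:shift} and Proposition~\ref{pr:SI}, the right side of \eqref{eq:upper} bounds $d_{\rm SI}$. To conclude, take $\kappa\ge2/\varepsilon$, $\ell\ge2(\kappa+1)/\varepsilon$ and $N\ge1/\varepsilon$ in \eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

The difference between the families can also decide feasibility.

\begin{proposition}\label{pr:infeasible}
There is a two-agent instance of Problem~1 with $N=3$ for which Problem~2 is feasible over an ISR with base $0$, but infeasible over every sparsity preserving GSS and over every SI restriction that contains $0$.
\end{proposition}
\begin{proof}
Use the system of \eqref{eq:example} with $\ell=\kappa=2$, $D=I$, $H=0$, $x_0=0$ and $\mathcal W=[-1,1]^4$. Impose $\|u_k-Kx_k\|_\infty\le1/5$ for $k=0,1,2$. Here
\[
K=I_2\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
B^{1,2}=(B^{2,1})^\top=\begin{bmatrix}3&3\\5&5\end{bmatrix}.
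\]
The policy $u_k=Kx_k$ is feasible. Its parameter is $Q=I_3\otimes K\in\cK$, which lies in an ISR with base $0$.

Now let $Q$ be the parameter of any feasible policy. For $k=1,2$, the coefficient of $w_{k-1}$ in $u_k-Kx_k$ is $Q_{k,k}-K$. So every entry of $Q_{k,k}-K$ has modulus at most $1/5$.

Suppose that $Q$ lies in a sparsity preserving GSS. Let $X$ retain only the first row of agent $1$ at time $2$ in $Q$, and let $X'$ retain only the first row of agent $2$ at time $1$. Both lie in the GSS. The only nonzero row of $XGX'$ belongs to agent $1$, and equals the nonzero row of $X'$ multiplied by
\[
3(1+\delta_1)+5(-1+\delta_2)\ne0,\qquad |\delta_1|,|\delta_2|\le1/5 .
\]
Thus $XGX'\notin\cS$, contrary to Lemma~\ref{le:polar}. An SI restriction containing $0$ is a column-wise subspace with sparse products for $G$, by Proposition~\ref{pr:SI}. The map $Z\mapsto\Pi Z^\top\Pi$ reduces this case to the same computation at times $1$ and $0$.
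\end{proof}

All SI restrictions with $\Gamma=I$ contain $0$. Some such condition is needed in Proposition~\ref{pr:infeasible}, because a known admissible $Q_0$ always lies in the SI restriction with $T=S$, $R=I$ and $\Gamma=\tM^{-1}$. Theorem~\ref{th:half} allows every $\Gamma$.

\section{Application to Platooning}\label{se:platoon}

The platoon of \cite{FK} consists of $\ell\ge2$ point masses, each with one force input and two outputs. The leader measures its position and velocity. Each follower measures its velocity and its distance to its predecessor. The information structure is constant, with $S_0=I_\ell\otimes[1\ \ 1]$. We use only two properties of this model.
\begin{enumerate}
\item[(P1)] The input of vehicle $a$ affects only the outputs of vehicles $a$ and $a+1$.
\item[(P2)] For $a\ge2$, the block $g_a\in\R^2$ of $CB$ from input $a-1$ to the outputs of $a$ is nonzero.
\end{enumerate}
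Property (P2) holds because, in the discretization of \cite{FK}, a force changes the position within one sampling period.

\begin{theorem}\label{th:platoon}
For this information structure and any system satisfying (P1) and (P2),
\[
d^\star=d_{\rm ISR}=\ell N(N+1)-(\ell-1)\Big\lfloor\frac{N^2}3\Big\rfloor,
\qquad
\dim\cR_G(S,Y^S_{\max})=\ell N(N+1)-(\ell-1)\binom N2 .
\]
\end{theorem}
\begin{proof}
For sets $\tau_1,\dots,\tau_\ell\subseteq\{0,\dots,N-1\}$ and $\tau_0=\emptyset$, put
\[
F(\tau)=\sum_{a=1}^\ell\sum_{k\in\tau_a}\Big(2(k+1)-\#\{t\in\tau_{a-1}:t<k\}\Big).
\]

\emph{Upper bound.} Given a convex restriction, apply Lemma~\ref{le:shift}, Lemma~\ref{le:degen} with $b=1$, and Lemma~\ref{le:polar}. We obtain a space $\widehat\cD\subseteq\cS$ of the same dimension that splits over the time blocks and has sparse products for $\overline G$. Let $\tau_a$ be the set of times at which the row of vehicle $a$ is nonzero in some element of $\widehat\cD$. Suppose that $t\in\tau_{a-1}$. Choose $X'\in\widehat\cD$ supported in one block $(t,t')$, with a nonzero gain $z'\in\R^{1\times2}$ for vehicle $a-1$. Let $X\in\widehat\cD$ be supported in block $(k,t+1)$, with gain $z$ for vehicle $a$. The product $X\overline GX'$ contains $zg_az'$ in forbidden positions, so $zg_a=0$. By (P2), this removes one of the two dimensions available to vehicle $a$ in block $(k,t+1)$. Summing over blocks and vehicles gives $\dim\widehat\cD\le F(\tau)$.

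\emph{Attainment.} Let $\cR_\tau$ consist of the $Q\in\cS$ with the following property. The row of vehicle $a$ at time $k$ is zero if $k\notin\tau_a$, and otherwise annihilates the columns of $G$ that belong to input $a-1$ at the times $t\in\tau_{a-1}$. These equations are vacuous for $t\ge k$. For $t<k$ they are independent, since on the outputs of vehicle $a$ the columns start with $g_a\neq0$ at the distinct times $t+1$. Hence $\dim\cR_\tau=F(\tau)$.

Let $X,X'\in\cR_\tau$, and order rows and columns by vehicle. By (P1) and the defining equations, $XGX'$ is block diagonal, with blocks $X^aG^{a,a}X'^a$. It therefore lies in $\cR_\tau$. By Lemma~\ref{le:krylov}, $\cR_\tau$ lies in an ISR, and so $d^\star=d_{\rm ISR}=\max F$. If $\tau_1,\dots,\tau_\ell$ contain all times, then $\cR_\tau=\cR_G(S,Y^S_{\max})$ by (P1). This gives the second formula.

\emph{Maximizing $F$.} Suppose that $k\in\tau_a$, $k+1\notin\tau_a$ and $k+1<N$. Replacing $k$ by $k+1$ increases the term of vehicle $a$ and decreases no other term. So at a maximum $\tau_a=\{s_a,\dots,N-1\}$ with $0\le s_a\le N$. Put $\gamma(s)=s(s+1)+\binom{N-s}2$ and $x_+=\max(x,0)$. Then
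\begin{equation}\label{eq:loss}
\ell N(N+1)-F(\tau)=s_\ell(s_\ell+1)+\sum_{a=1}^{\ell-1}\left[\gamma(s_a)-\binom{(s_{a+1}-s_a)_+}2\right].
\end{equation}
Let $\sigma=\lfloor N/3\rfloor$. Checking the three residues of $N$ modulo $3$ gives $\gamma(\sigma)=\lfloor N^2/3\rfloor$. Put $\xi_a=(s_a-\sigma)_+$ and $\eta_a=(\sigma-s_a)_+$. From $\gamma(s+1)-\gamma(s)=3s+3-N$ we get
\[
\gamma(s_a)\ge\gamma(\sigma)+\xi_a^2+\eta_a(\eta_a-1).
\]
Also $s_\ell(s_\ell+1)\ge\xi_\ell^2$ and $(s_{a+1}-s_a)_+\le\xi_{a+1}+\eta_a$. Finally, for nonnegative integers $\xi,\eta$,
\[
\xi^2+\eta(\eta-1)-\binom{\xi+\eta}2=\frac{(\xi-\eta)(\xi-\eta+1)}2\ge0 .
\]
Using this with $(\xi,\eta)=(\xi_{a+1},\eta_a)$ shows that \eqref{eq:loss} is at least $(\ell-1)\gamma(\sigma)$. Equality holds for $s_1=\dots=s_{\ell-1}=\sigma$ and $s_\ell=0$.
\end{proof}

In the instance of \cite{FK}, $\ell=8$ and $N=15$, so the controller has $1920$ gains. The restriction used there has dimension $1185$, and the maximum over all convex restrictions is $1395$. As $\ell$ and $N$ grow, the corresponding fractions of $\dim\cS$ tend to $1/2$ and $2/3$. For this plant the maximizer $\cR_\tau$ is itself a GSS, with $T\neq S$ when $N\ge3$. It switches off the feedback of all vehicles but the last during the first $\lfloor N/3\rfloor$ steps, so it need not give a lower cost.

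\section{Conclusions}

Over a finite horizon, invariant subspaces characterize the separable convex sets that preserve sparsity. They also come within $p\sqrt{m\rank A}\,(N+1)^{3/2}$ of the dimension of every convex restriction. For a fixed plant and a constant information structure this is asymptotically optimal, whereas GSS and SI restrictions can lose a factor of two.

The additive bound can be vacuous when controllers have short memory, and we do not know whether the exponent $3/2$ can be lowered. Choosing an ISR of largest dimension, or of least cost, for a general plant is a separate optimization problem that we have not solved.

\end{document}
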